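# Counting the Labels of Every Design: An Instance-Optimal Approach to Active Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active linear regression all feature vectors are known, the labels are arbitrary, and each label must be paid for. The usual label complexity bounds describe the worst design matrix. We determine the label complexity of every design matrix, for least squares, ridge and kernel ridge regression. Let $h_i$ be the leverage scores and let $N=\sum_i h_i/(h_i+\varepsilon(1-h_i))$. Every unbiased learner whose expected loss is at most $1+\varepsilon$ times the optimum must read $N$ labels in expectation, and a polynomial time learner reads only $(1+\varepsilon)N$, up to an arbitrarily small additive term. The factor $1+\varepsilon$ cannot be improved. For least squares learners that may be biased, nonlinear and adaptive, a convex program gives the label complexity up to twice the dimension. With regularization, a closed formula gives it up to constant factors in cost and accuracy. As a consequence we obtain an efficient bicriteria approximation of the minimax-optimal experimental design, a problem raised by Dereziński, Clarkson, Mahoney and Warmuth.

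## I. Introduction

Fitting a linear model from a few chosen labels is a basic task in statistics and machine learning. The learner sees $n$ feature vectors in $\mathbb R^d$, asks for some of their labels, and must nearly minimize the squared loss over all $n$ points. When no model is assumed for the labels, the queries have to be randomized. It is known that $O(d/\varepsilon)$ labels give a loss within a factor $1+\varepsilon$ of the optimum, and that some designs require this many [1].

However, the learner knows the design before it asks for any label. It is therefore natural to ask how many labels *this* design requires, and how to choose them. Dereziński, Clarkson, Mahoney and Warmuth [2] formalized the question as *minimax-optimal experimental design*: find the randomized unbiased procedure with the smallest worst-case error on a given matrix. They bounded its value and raised the question of approximating it efficiently, remarking that for unrestricted procedures "this task appears daunting" [2, Sec. 1.2].

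We give two groups of results.

The first concerns unbiased learners. Let $h_i$ be the leverage scores, or the ridge leverage scores if the loss is regularized. We show that on every design the optimal expected number of labels $k_u(\varepsilon)$ satisfies

$$N(\varepsilon)\le k_u(\varepsilon)\le(1+\varepsilon)N(\varepsilon),\qquad N(\varepsilon)=\sum_{i=1}^n\frac{h_i}{h_i+\varepsilon(1-h_i)} .\tag{1}$$

When the error is measured in another Euclidean norm, a similar formula is correct up to an additive $d$ (Theorem 1). In particular, the error of the minimax-optimal design of size $k$ is matched in polynomial time with essentially $k+d$ labels in expectation, or with at most $8k$ labels surely (Corollary 1).

The second concerns all learners. Adaptive queries and nonlinear estimates turn out to be of no use, while bias can help. For least squares we give a convex program that captures the optimal cost up to $2d$ labels (Theorem 2). For ridge regression, where $d$ may far exceed $n$, we give a dimension-free formula (Theorem 3).

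Section II reviews earlier work and Section III defines the problem. Sections IV and V prove the two sides of (1). Sections VI and VII treat arbitrary learners. Section VIII applies the results to minimax design, Section IX shows that (1) is sharp, and Section X concludes.

## II. Related Works

We review work on active regression, on experimental design, and on the sampling methods behind our procedure.

**Active Regression.** Leverage score sampling [3] uses $O(d\log d+d/\varepsilon)$ labels. Chen and Price [1] removed the logarithm, and Dolbeault and Chkifa [4] obtained bounds in expectation with the optimal worst-case leading constant. Unbiased learners come from volume sampling [5], [6], [2], and need $O(d\log d+d/\varepsilon)$ labels [7]. For ridge regression, $O(d_\lambda/\varepsilon)$ labels suffice, where $d_\lambda$ is the effective dimension [8]. Gajjar et al. [9] use an $\varepsilon$-dependent effective dimension, close in spirit to Section VII.

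The lower bounds in this literature are proved on specially constructed designs. Capping sampling probabilities at one is standard and gives design-dependent upper bounds, with constant or logarithmic losses. To our knowledge, a matching lower bound on each design, and an upper bound with the exact constant, are new.

**Experimental Design.** With independent noise of equal variance, near-optimal designs for a given matrix are found by rounding a convex relaxation [10]. Such designs do not protect against arbitrary labels. Borodow [11] studies row selection for unweighted fits. For a population total with bounded outcomes, minimax unbiased estimation is treated by Aronow and Lopatto [12]. Wang and Li [13] find the sharp worst-case covariance constant for unbiased sparsification of a probability vector under linear constraints. Our bound in Section IV is in the tradition of the Godambe–Joshi inequality [14].

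**Martingale Sampling.** Reaching a sample by small unbiased steps is the principle of the cube method [15] and of the Gram–Schmidt walk [16], [17]. Compensating for one coordinate along a least squares direction is used in that walk and in network pruning [18]. Raising the smallest inclusion probabilities first is familiar from VarOpt sampling [19]. We use all three ideas. The additional ingredients are a random matrix that records the unspent variance and a potential that counts the labels.

## III. Active Regression: Formal Problem Definition

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^T$, let $\lambda\ge0$, and assume that $M=X^TX+\lambda I$ is invertible. For labels $y\in\mathbb R^n$, the loss and its minimizer are

$$L(w)=\|Xw-y\|^2+\lambda\|w\|^2,\qquad w^*=M^{-1}X^Ty .$$

Kernel ridge regression is the case where $X$ is a factor of the kernel matrix. Put

$$H=XM^{-1}X^T,\qquad h_i=H_{ii},\qquad d_\lambda=\operatorname{tr}H\le d,\qquad P=I-H .$$

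Then $0\preceq P\preceq I$ and $L(w^*)=y^TPy$.

A *learner* knows $X$, queries labels one at a time, possibly adaptively and at random, and outputs $\hat w$. Its *cost* is the supremum over $y$ of the expected number of queries. It is *unbiased* if $\mathbb E\hat w=w^*$ for every $y$. Given an invertible $B\in\mathbb R^{d\times d}$, it is *$\varepsilon$-accurate* if

$$\mathbb E\|B(\hat w-w^*)\|^2\le\varepsilon L(w^*)\quad\text{for every }y .$$

The choice $B=M^{1/2}$ is called the *prediction norm*. For it the condition reads $\mathbb EL(\hat w)\le(1+\varepsilon)L(w^*)$. The choice $B=I$ is the criterion of [2].

Let $k(\varepsilon)$ be the infimum of the costs of $\varepsilon$-accurate learners, and let $k_u(\varepsilon)$ be the infimum over unbiased ones. Our goal is to evaluate both for each $X$.

Set $C=\varepsilon^{-1/2}BM^{-1}X^T$, with columns $c_i$, and $z=\varepsilon^{-1/2}B\hat w$. Accuracy becomes

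$$\mathbb E\|z-Cy\|^2\le y^TPy\quad\text{for every }y .\tag{2}$$

A *linear* learner draws a random matrix $A$ before seeing any label and outputs $z=Ay$. Its cost is $\mathbb E|A|_0$, where $|A|_0$ is the number of nonzero columns. It satisfies (2) exactly when

$$\mathbb E(A-C)^T(A-C)\preceq P .\tag{3}$$

Finally, define

$$\pi_i=\frac{\|c_i\|^2}{\|c_i\|^2+P_{ii}},\qquad N(\varepsilon)=\sum_{i=1}^n\pi_i .$$

The denominators are positive, since $c_i=0$ implies $x_i=0$ and $P_{ii}=1$. In the prediction norm $\|c_i\|^2=h_i/\varepsilon$, so this agrees with (1).

## IV. Lower Bound for Unbiased Learners

Consider an unbiased learner that satisfies (2). On the input $y=0$ it outputs $z=0$ almost surely. Let $E_i$ be the event that it queries label $i$ on this input.

Now run it on the coordinate vector $y=e_i$ with the same random seed. Outside $E_i$ the two runs coincide, so $z=0$ there. Unbiasedness gives $\mathbb Ez=c_i$, and then (2) gives $\mathbb E\|z\|^2\le\|c_i\|^2+P_{ii}$. By Cauchy–Schwarz,

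$$\|c_i\|^2=\|\mathbb E[z\mathbf 1_{E_i}]\|^2\le\Pr(E_i)\,\big(\|c_i\|^2+P_{ii}\big).$$

Thus $\Pr(E_i)\ge\pi_i$. Summing over $i$,

$$k_u(\varepsilon)\ge N(\varepsilon).\tag{4}$$

## V. The Sampling Procedure

Independent sampling with probabilities $\pi_i$ and inverse probability weights makes the left side of (3) equal to the diagonal part of $P$. This is not enough: for $\lambda=0$, (3) requires zero error whenever $y$ lies in the column space of $X$. We therefore pass each sampling error on to the other points.

### A. Definition

In this section the input is any matrix $C_0$ with $n$ columns and any symmetric $P_0$ with $0\preceq P_0\preceq I$. Fix $\delta\in(0,1/2]$ and let $m=1+\delta^2$.

The procedure maintains matrices $C$ and $P$, weights $\mu\in\mathbb R^n$, and a partition of the indices into undecided ($U$), selected ($S$) and discarded ($D$). Initially $C=C_0$, $P=P_0$, every $\mu_j=1$, and every index is undecided. For the current state write

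$$p_j=P_{jj},\qquad s_j=p_j+\|c_j\|^2,\qquad q_j=p_j/s_j,$$

with the convention $0/0=0$. While $U$ is nonempty, perform one of the following steps.

1. If some $i\in U$ has $\mu_ip_iq_i\le\delta$, move $i$ to $S$ and set $\mu_i=0$.

2. Otherwise take $i\in U$ with the largest $q_i$, and put
$$q=q_i,\qquad \bar q=1-m(1-q),\qquad g=Pe_i/p_i .$$
With probability $1/m$ the index *survives*: set $(\xi,b)=(m,\,m\bar q/q)$ and replace $\mu_i$ by $\mu_i-(b-1)/(bp_i)$. Otherwise set $(\xi,b)=(0,0)$, move $i$ to $D$ and set $\mu_i=0$. In both cases update
$$C'=C+(\xi-1)\,c_ig^T,\qquad P'=P+(b-1)\,p_i\,gg^T .$$

The output $A$ is the final value of $C$. Primes denote values after a step.

Since $g_i=1$, discarding $i$ makes column $i$ of $C$ and row $i$ of $P$ vanish. Every later vector $g$ then has a zero in position $i$, so both remain zero. Hence the nonzero columns of $A$ lie in $S$.

### B. Invariants

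We show that at all times

$$P\succeq0,\qquad\mu\ge0,\qquad P\operatorname{diag}(\mu)P\preceq P .\tag{5}$$

This holds initially because $P_0^2\preceq P_0$. Step 1 only lowers $\mu$, so it preserves (5).

Consider step 2, and let $\ell=1-\mu_ip_i$. The diagonal entries of (5) give $\mu_jp_j\le1$ for every $j$, and entry $(i,i)$ gives

$$p_i\sum_{j\ne i}\mu_jg_j^2\le\ell .\tag{6}$$

Since step 1 does not apply, $p_i>0$, $q>\delta$ and $0\le\ell<1-\delta$. Therefore $\bar q=q-\delta^2(1-q)$ lies in $(0,q]$. On survival we have $0<b\le m$, $p_i'=bp_i$, and

$$\mu_i'p_i'=1-\ell b\ge1-(1-\delta)(1+\delta^2)>0 .\tag{7}$$

So $\mu'\ge0$. Also $P'\succeq0$, because $P-p_igg^T\succeq0$ by Cauchy–Schwarz and $b\ge0$.

For the last part of (5), let $R=I+(b-1)ge_i^T$. Then $P'=RP$ and $P'e_i=bp_ig$, so

$$P'\operatorname{diag}(\mu)P'\preceq RPR^T=P'+b(b-1)p_i\,gg^T .$$

Replacing $\mu_i$ by $\mu_i'$ adds $(\mu_i'-\mu_i)b^2p_i^2gg^T$ to the left side. In both outcomes this equals $-b(b-1)p_igg^T$. This proves (5).

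### C. Mean and Variance

Let $\tau$ be the number of executions of step 2. Each one discards an index with probability $\delta^2/m$, so

$$\mathbb E\tau=\frac m{\delta^2}\,\mathbb E|D|\le\frac{2n}{\delta^2}.\tag{8}$$

In particular the procedure stops almost surely.

In step 2, conditionally on the past, $\mathbb E\xi=1$, $\operatorname{Var}\xi=\delta^2$ and $\mathbb Eb=\bar q/q$. Hence

$$v:=\|c_i\|^2\operatorname{Var}\xi=(q-\bar q)\,s_i=p_i(1-\mathbb Eb),$$

and

$$\mathbb EC'=C,\qquad\mathbb E(C'-C)^T(C'-C)=v\,gg^T=P-\mathbb EP' .\tag{9}$$

Thus the variance added by a step is exactly the expected decrease of $P$.

Let $C_t,P_t$ be the values after $t$ steps, held constant after termination. By (9), $C_t$ is a martingale and

$$\mathbb E(C_t-C_0)^T(C_t-C_0)=P_0-\mathbb EP_t\preceq P_0 .$$

The martingale is bounded in $L^2$, so it converges to $A$ in $L^2$. Therefore

$$\mathbb EA=C_0,\qquad\mathbb E(A-C_0)^T(A-C_0)\preceq P_0 .\tag{10}$$

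### D. Number of Labels

Define the potential

$$G=|D|+\sum_{j\in U}\mu_jp_jq_j .$$

It lies in $[0,n]$ and ends at $|D|=n-|S|$. Step 1 lowers it by at most $\delta$. For step 2 we treat the other indices and the chosen index separately.

Let $j\in U\setminus\{i\}$. By (9), $\mathbb Ep_j'=p_j-vg_j^2$ and $\mathbb Es_j'=s_j$. Expanding $s_j'(q_j'-q_j)^2\ge0$ gives $p_j'q_j'\ge2q_jp_j'-q_j^2s_j'$. Hence

$$\mathbb E[p_j'q_j']\ge p_jq_j-2q_jvg_j^2 .$$

The choice of $i$ ensures $q_j\le q$. By (6), the total expected change due to these indices is at least

$$-2qv\sum_{j\ne i}\mu_jg_j^2\ \ge\ -\frac{2qv\ell}{p_i}\ =\ -2\ell(q-\bar q).\tag{11}$$

Index $i$ contributes $(1-\ell)q$ before the step. If it is discarded, it contributes $1$. If it survives, then

$$s_i'=bp_i+m^2\|c_i\|^2=s_i\big(m\bar q+m^2(1-q)\big)=ms_i ,$$

so $q_i'=\bar q$, and by (7) it contributes $(1-\ell b)\bar q$. Its expected change is

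$$1-\frac1m+\frac{(1-\ell b)\bar q}{m}-(1-\ell)q=\ell\,\frac{q^2-\bar q^2}{q}.\tag{12}$$

When (11) and (12) are added, the first-order terms cancel:

$$\mathbb EG'-G\ \ge\ -\ell\,\frac{(q-\bar q)^2}{q}\ \ge\ -\delta^3 .$$

Let $G_0$ be the initial potential. Summing over the steps, using bounded convergence and (8),

$$\mathbb E|D|\ \ge\ G_0-\delta\,\mathbb E|S|-\delta^3\,\mathbb E\tau\ \ge\ G_0-2n\delta .$$

Taking $\delta=\beta/(2n)$, we have proved the following.

**Proposition 1.** *Let $C$ have $n$ columns, let $0\preceq P\preceq I$, and let $\beta\in(0,1]$. The procedure outputs $A$ with $\mathbb EA=C$ and $\mathbb E(A-C)^T(A-C)\preceq P$, and*

$$\mathbb E|A|_0\le\beta+\sum_{i=1}^n\Big(1-\frac{P_{ii}^2}{P_{ii}+\|c_i\|^2}\Big).\tag{13}$$

*It performs $O(n^3/\beta^2)$ rank-one updates in expectation.*

For the matrices of Section III, term $i$ of (13) is

$$1-(1-h_i)(1-\pi_i)=\pi_i+h_i(1-\pi_i).$$

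In the prediction norm, moreover, $h_i(1-\pi_i)=\varepsilon(1-h_i)\pi_i$. Together with (4), this gives the main result.

**Theorem 1.** *For every $X$, $\lambda$, $B$ and $\varepsilon>0$,*

$$N(\varepsilon)\le k_u(\varepsilon)\le N(\varepsilon)+\sum_ih_i(1-\pi_i)\le N(\varepsilon)+d_\lambda .$$

*In the prediction norm, also $k_u(\varepsilon)\le(1+\varepsilon)N(\varepsilon)$. A linear learner attains these upper bounds within any $\beta>0$, using $\operatorname{poly}(n,d,1/\beta)$ arithmetic operations in expectation.*

In the prediction norm with $\varepsilon\le1$ we have $N(\varepsilon)\le d_\lambda/\varepsilon$. So even on the worst design, unbiased ridge regression costs at most $d_\lambda/\varepsilon+d_\lambda$ labels.

## VI. Arbitrary Learners

### A. Reduction to Linear Learners

Suppose that some learner of cost $k$ satisfies (2). We show that a linear learner of cost at most $k$ does too. The argument rests on the classical fact that adaptivity does not help under a Gaussian prior [20].

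Let $\mathcal K$ be the set of pairs $(V,t)$ for which some random $A$ has $\mathbb E(A-C)^T(A-C)\preceq V$ and $\mathbb E|A|_0\le t$. This set is convex and upward closed. It is also closed. Indeed, along a convergent sequence of pairs the laws of $A$ are tight, and both constraints pass to a weak limit by lower semicontinuity.

If $(P,k)\notin\mathcal K$, strict separation gives $Q\succeq0$ and $\nu\ge0$ with

$$\inf_A\Big\{\operatorname{tr}\big[(A-C)Q(A-C)^T\big]+\nu|A|_0\Big\}>\operatorname{tr}(QP)+\nu k .\tag{14}$$

Adding a small multiple of $I$ to $Q$ preserves (14), so assume $Q\succ0$.

Run the learner on $y\sim\mathcal N(0,Q)$, and let $S$ be the set it queries. Each query is determined by the seed and the earlier answers. Hence, given the seed and all the answers, $y$ has the Gaussian conditional law given $y_S$, as if $S$ had been fixed. The conditional mean of $Cy$ is $A_Sy$, for a matrix $A_S$ with $|A_S|_0\le|S|$. The conditional expected squared error of any output is at least $\operatorname{tr}[(A_S-C)Q(A_S-C)^T]$. Averaging and using (2),

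$$\mathbb E\Big\{\operatorname{tr}\big[(A_S-C)Q(A_S-C)^T\big]+\nu|A_S|_0\Big\}\le\operatorname{tr}(QP)+\nu k .$$

This contradicts (14), so $(P,k)\in\mathcal K$.

### B. A Convex Program for the Bias

For $\Delta\in\mathbb R^{d\times n}$ with columns $\Delta_i$, define

$$F(\Delta)=\sum_{i=1}^n\frac{\|c_i+\Delta_i\|^2}{P_{ii}+\|c_i\|^2+2c_i^T\Delta_i},\qquad\sigma(\varepsilon)=\inf_{\Delta^T\Delta\preceq P}F(\Delta),$$

again with $0/0=0$. Denominator $i$ is affine in $\Delta$ and equals $\|c_i+\Delta_i\|^2+(P-\Delta^T\Delta)_{ii}$. It is therefore nonnegative on the feasible set, and the program is convex. It can be written as a semidefinite program.

Let $A$ satisfy (3), with columns $A_i$, and put $\Delta=\mathbb EA-C$. Jensen's inequality gives $\Delta^T\Delta\preceq P$. The diagonal of (3) gives

$$\mathbb E\|A_i\|^2\le P_{ii}+\|c_i\|^2+2c_i^T\Delta_i .$$

Since $\|c_i+\Delta_i\|^2\le\Pr(A_i\ne0)\,\mathbb E\|A_i\|^2$, we get

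$$F(\Delta)\le\mathbb E|A|_0 .\tag{15}$$

Conversely, take any feasible $\Delta$ and apply Proposition 1 to the pair $(C+\Delta,\ P-\Delta^T\Delta)$. By the bias–variance decomposition, the output satisfies (3). For $a\ge0$ and $0\le p\le1$,

$$1-\frac{p^2}{p+a}\le\frac a{p+a}+(1-p).$$

So the cost is at most $F(\Delta)+d_\lambda+\|\Delta\|_F^2+\beta$. Here $\|\Delta\|_F^2\le d$, because $\Delta$ has $d$ rows and operator norm at most one.

Finally, if $\lambda=0$ then $PX=0$. In that case (3) forces $AX=CX=\varepsilon^{-1/2}B$ almost surely, so $|A|_0\ge d$. We have proved:

**Theorem 2.** *The value $k(\varepsilon)$ is unchanged if only linear learners are allowed. For every $X$, $\lambda$, $B$ and $\varepsilon>0$,*

$$\sigma(\varepsilon)\le k(\varepsilon)\le\sigma(\varepsilon)+d_\lambda+d .$$

*The upper bound is achieved, within any $\beta>0$, by solving the convex program and running the procedure of Section V. For $\lambda=0$ this bound is at most $k(\varepsilon)+2d\le3k(\varepsilon)$.*

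## VII. Arbitrary Learners with Regularization

In kernel ridge regression an additive $d$ is too large. We now remove it, in the prediction norm and for $\varepsilon\le1$.

Write the singular value decomposition as $X=\sum_j\sqrt{\eta_j}\,u_jv_j^T$ with $\eta_j>0$, and let $\theta_j=\eta_j/(\eta_j+\lambda)$. Then

$$H=\sum_j\theta_ju_ju_j^T,\qquad C=\sum_j\sqrt{\theta_j/\varepsilon}\;v_ju_j^T .$$

Keep only the directions in $J=\{j:\eta_j\ge2\varepsilon\lambda\}$. Let $r=|J|$ and

$$H_J=\sum_{j\in J}\theta_ju_ju_j^T,\qquad\Pi=\sum_{j\in J}v_jv_j^T,\qquad t_i=(H_J)_{ii},\qquad T(\varepsilon)=\sum_{i=1}^n\frac{t_i}{t_i+\varepsilon}.$$

Note that $\|\Pi c_i\|^2=t_i/\varepsilon$.

For the lower bound, let $A$ satisfy (3) with cost $k$. Let $Y$ have the columns $\sqrt{\varepsilon/\theta_j}\,u_j$ for $j\in J$. Then $CY$ has $r$ orthonormal columns, while $AY$ has rank at most $|A|_0$. By the Eckart–Young theorem,

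$$r-k\le\mathbb E\|AY-CY\|_F^2\le\operatorname{tr}(Y^TPY)=\sum_{j\in J}\frac{\varepsilon\lambda}{\eta_j}\le\frac r2 .$$

Thus $r\le2k$.

The function $\varphi(x)=x/\sqrt{1+x^2}$ is increasing and 1-Lipschitz. With $\Delta=\mathbb EA-C$, it follows that

$$\varphi(\|\Pi c_i\|)\le\varphi(\|c_i+\Delta_i\|)+\|\Pi\Delta_i\| .$$

By (15), $\sum_i\varphi(\|c_i+\Delta_i\|)^2\le F(\Delta)\le k$. Also $\|\Pi\Delta\|_F^2\le r$. The triangle inequality in $\mathbb R^n$ now gives

$$T(\varepsilon)\le\big(\sqrt k+\sqrt r\big)^2\le6k .\tag{16}$$

For the upper bound, apply Proposition 1 to $(\Pi C,\ I-H_J)$. The output satisfies

$$\mathbb E(A-C)^T(A-C)\preceq I-H_J+\frac{H-H_J}{\varepsilon}\preceq5P .$$

To check the last inequality, compare eigenvalues. The middle matrix agrees with $P$ on $u_j$ for $j\in J$, and on the kernel of $H$. For $j\notin J$, the ratio of the two eigenvalues is $1+\eta_j/\lambda+\eta_j/(\varepsilon\lambda)\le5$.

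The learner is therefore $5\varepsilon$-accurate. The calculation preceding Theorem 1, with $t_i$ in place of $h_i$, bounds its cost by $\beta$ plus

$$(1+\varepsilon)\sum_i\frac{t_i}{t_i+\varepsilon(1-t_i)}\le(1+\varepsilon)^2\,T(\varepsilon).\tag{17}$$

Here we used $(1+\varepsilon)(t+\varepsilon(1-t))=t+\varepsilon+\varepsilon^2(1-t)$. We have proved:

**Theorem 3.** *In the prediction norm, for every $X$, every $\lambda\ge0$ and every $\varepsilon\in(0,1]$,*

$$\tfrac14\,k(5\varepsilon)\le T(\varepsilon)\le6\,k(\varepsilon).$$

For $\lambda=0$ no direction is dropped. Then $r=d$, and the learner above is unbiased and $\varepsilon$-accurate. Equations (16) and (17) give

$$k_u(\varepsilon)\le(1+\varepsilon)^2\Big(\sqrt{k(\varepsilon)}+\sqrt d\Big)^2 .\tag{18}$$

So the unbiased learner of Theorem 1 is asymptotically optimal among all learners whenever $\varepsilon\to0$ and $k(\varepsilon)/d\to\infty$.

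## VIII. Minimax Experimental Design

Let $\lambda=0$, $B=I$ and $d\le k\le n$. In [2], the value of an unbiased design is the supremum of

$$\frac{\mathbb E\|\hat w-M^{-1}X^Ty\|^2}{\mathbb E\|y-H\,\mathbb Ey\|^2}$$

over random square-integrable $y$, excluding constant vectors in the column space of $X$. The numerator is the excess mean squared error over full least squares. The minimax value $R_k^*(X)$ is the best value among designs that never read more than $k$ labels.

An unbiased design has value at most $\varepsilon$ exactly when it is $\varepsilon$-accurate. Accuracy suffices, because the denominator is at least $\mathbb E[y^TPy]$. For the converse, take $y$ constant. If that constant lies in the column space, mix it with another vector with probability tending to zero.

Let $\varepsilon_k=\inf\{\varepsilon>0:N(\varepsilon)\le k\}$. By (4), $\varepsilon_k\le R_k^*(X)$. If $\varepsilon_k=0$, then at most $k$ rows are nonzero and we read all of them. Otherwise $\varepsilon=\varepsilon_k$ is the root of the monotone scalar equation $N(\varepsilon)=k$. Theorem 1 then gives a design of value at most $R_k^*(X)$ and expected size at most $k+d+\beta$.

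A sure bound on the size follows from the standard device of correcting a pilot estimate.

For the pilot, use Theorem 1 in the prediction norm, with accuracy $1$ and $\beta=1/2$. Its expected size is at most $2d+1/2$. Before reading any label, redraw it until its size is at most $4d$. Each attempt succeeds with probability at least $1/2$, so the expected excess loss at most doubles. The pilot $w_0$ thus has residuals $\rho=y-Xw_0$ with $\mathbb E\|\rho\|^2\le3L(w^*)$.

For the correction, write $Cy=CXw_0+\sum_ic_i\rho_i$. Read every label with $\|c_i\|^2\ge1/3$, and let $a$ be the sum of the remaining $\|c_i\|^2$. Estimate the rest of the sum by importance sampling, with $\lceil3a\rceil$ independent draws proportional to $\|c_i\|^2$. Given $w_0$, the result is unbiased for $Cy$ and has variance at most $\|\rho\|^2/3$. Hence (2) holds.

Since $\min(1,3x)\le4x/(1+x)$, the correction reads at most $\lceil4N(\varepsilon)\rceil=4k$ labels. We have proved:

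**Corollary 1.** *Given $X$, $k\ge d$ and the scalar $\varepsilon_k$, one can sample in expected polynomial time an unbiased design whose value is at most $R_k^*(X)$. Its size can be made at most $k+d+\beta$ in expectation, or alternatively at most $4k+4d\le8k$ surely.*

## IX. Examples

We illustrate the results for $\lambda=0$ in the prediction norm.

**An easy design.** Let $d=1$, $x_i=1/i$ and $n\ge1/\varepsilon$. Comparing the sum $N(\varepsilon)$ with an integral gives $N(\varepsilon)\sim\sqrt{3/(2\varepsilon)}$ as $\varepsilon\to0$. By (1) and (18), both $k_u(\varepsilon)$ and $k(\varepsilon)$ have this asymptotic value. The worst-case bound is of order $1/\varepsilon$.

**The lower bound in (1) is attained.** Let $X$ be a column of ones. The mean of $k<n$ labels drawn without replacement is unbiased and has accuracy $\varepsilon=(n-k)/(k(n-1))$. At this value $N(\varepsilon)=k$.

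**The factor $1+\varepsilon$ in (1) is optimal.** Fix $\varepsilon\le1$, an integer $K\ge2$ and $\alpha>0$. Let $X$ have independent standard Gaussian entries, with $n=Kd$ and $d\to\infty$. For a set $S$ of rows put

$$f(S)=\operatorname{tr}(X_S^TX_S+\alpha dI)^{-1}.$$

As a function of $X$, this has squared gradient norm at most $4/(\alpha^3d^2)$. Gaussian concentration and a union bound over the $2^{Kd}$ sets show that, with probability tending to one, every $f(S)$ is within $d^{-1/4}$ of its mean.

By the Marchenko–Pastur law, that mean is $\psi^{-1}(|S|/d)+o(1)$ uniformly in $S$, where

$$\psi(x)=1+1/x-\alpha(1+x)$$

is convex and decreasing on $(0,\infty)$. Also $\lambda_{\min}(M)/d\to(\sqrt K-1)^2$; see [21] for both facts. Fix a sequence of matrices with these properties.

Let $A$ satisfy (3), and let $S$ be its set of nonzero columns. We have $AX=CX=(M/\varepsilon)^{1/2}$. Comparing $A$ with the minimum norm solution of this equation supported on $S$ gives

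$$\varepsilon\|A\|_F^2\ge\operatorname{tr}\big[M(X_S^TX_S)^{-1}\big]\ge\lambda_{\min}(M)f(S).$$

On the other hand $(A-C)C^T=0$, so $\mathbb E\|A\|_F^2\le d/\varepsilon+n$. By Jensen's inequality,

$$\frac{\mathbb E|S|}{d}\ge\psi\big(\mathbb Ef(S)+o(1)\big)\ge\psi\Big(\frac{1+\varepsilon K}{(\sqrt K-1)^2}+o(1)\Big).$$

Let $d\to\infty$, then $K\to\infty$ and $\alpha\to0$. The right side tends to $1+1/\varepsilon$. By Theorem 2 the bound applies to all learners. Since $N(\varepsilon)\le d/\varepsilon$, we conclude that

$$\sup_X\frac{k_u(\varepsilon)}{N(\varepsilon)}=\sup_X\frac{k(\varepsilon)}{N(\varepsilon)}=1+\varepsilon .$$

## X. Conclusions

We evaluated the label complexity of active regression on each individual design. For unbiased learners it equals an explicit sum over the leverage scores, up to a sharp factor $1+\varepsilon$, with or without regularization. For arbitrary learners it is given by a convex program up to $2d$ labels, and by truncated leverage scores up to constants in cost and accuracy. All the upper bounds rest on one sampling procedure, which never looks at a label.

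Two questions remain open. Our sharp bounds count labels in expectation, and under a sure limit on the number of labels we lose a constant factor. Also, we match the minimax-optimal design by using additional labels. How well its value can be approximated with exactly the same budget is not settled here.
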